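# Rigidity of finite mixture filters for smooth ergodic diffusions on an interval

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider hidden Markov models whose signal is a stationary one-dimensional diffusion with smooth coefficients, subject to a mild tail condition, and whose likelihoods are bounded and not all constant. Suppose that, for all sampling times, the predictive densities are finite linear combinations of functions from a countable family. With no bound on the number of terms, we prove that, up to a change of variable and of time unit, the signal is a Wright–Fisher diffusion with a special rational selection term and the likelihoods lie in an explicit algebra of polynomials. The converse also holds, with a number of terms linear in the total degree of the likelihoods. We also treat duals with a deterministic component. Under an exact product rule for the duality functions, with an injective parametrisation and a continuous product map, these occur only for Ornstein–Uhlenbeck and Cox–Ingersoll–Ross signals. Finally, the computable models approximate in law every smooth stationary diffusion observed through continuous categorical emissions.

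## 1 Introduction

In a hidden Markov model a Markov process $X_t$, the *signal*, is seen only through conditionally independent data collected at discrete times. Filtering, prediction, smoothing and likelihood evaluation all alternate two operations: multiplication by a likelihood, and propagation by the transition semigroup. Outside finite state spaces and linear Gaussian systems, the outcome can rarely be described by finitely many numbers.

Chaleyat-Maurel and Genon-Catalot (2006) found models whose filters are finite mixtures with a growing number of components, and called them *computable*. Papaspiliopoulos and Ruggiero (2014) asked whether there are more such models, what structure they share and what their complexity is. They gave a sufficient condition, namely duality with a death process. Kon Kam King, Papaspiliopoulos and Ruggiero (2020) added a product rule for the duality functions and obtained exact smoothing and likelihood formulae.

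The scalar diffusions treated in this way are the Ornstein–Uhlenbeck (OU), Cox–Ingersoll–Ross (CIR) and neutral Wright–Fisher (WF) processes. With genic or diploid selection the known duals have births, and the mixtures are infinite (Barbour et al., 2000; Boetti and Ruggiero, 2024; Sant et al., 2026).

This article gives necessary and sufficient conditions in dimension one. We assume a smooth stationary signal, a tail condition and bounded likelihoods. Theorem 1 then determines all models whose mixture components come from a countable family. The signals form a class with arbitrarily many parameters, which we call *exceptional WF diffusions*. The hypothesis is only that each mixture is finite. Linear growth of the number of components is a conclusion (Theorem 3), so there is no intermediate regime of finite but rapidly growing filters. Theorem 4 treats the continuous parameter allowed by Kon Kam King et al. (2020), under their product rule. Theorem 5 shows that the class is dense.

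The closest earlier results come from the theory of special functions. Bochner (1929) and Mazet (1997) classified operators with a polynomial eigenfunction of every degree. Exceptional orthogonal polynomials, which miss finitely many degrees, were introduced by Gómez-Ullate et al. (2009). García-Ferrero et al. (2019, 2024) showed that they are Darboux transforms of the classical ones and listed those of Jacobi type. They satisfy recurrences of bounded order (e.g. Sasaki et al., 2010), and associated diffusions appear in Chou and Ho (2012); see also Kuznetsov and Yuan (2024). Our sufficiency result is a filtering version of these recurrences. The link between such relations and trivial monodromy is due to Duistermaat and Grünbaum (1986); see Grünbaum and Yakimov (2002) for a discrete version.

That literature starts from polynomial eigenfunctions or from a relation of fixed finite order, and we have neither. We show instead that finiteness places the likelihood on a trajectory of an algebraic vector field. We then show that the likelihood admits no first-order deformation along nearby trajectories other than translation.

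Section 2 states and illustrates the classification, Section 3 concerns approximation, and Section 4 is a brief discussion. Proofs are in the Appendix.

## 2 Computable inference for diffusion signals

### 2.1 Setting and inferential goals

**Assumption 1 (Signal).** $X$ is a stationary diffusion on an open interval $I$, with smooth drift and smooth positive diffusion coefficient, instantaneously reflected at accessible endpoints.

After a change of variable, the generator and the stationary probability density are
$$L=\partial^2+b\,\partial,\qquad \mu\propto\exp\textstyle\int b .$$
The semigroup $P_t$ is self-adjoint on $L^2(\mu)$. Its eigenvalues are simple, and we write $L\varphi_n=-\lambda_n\varphi_n$ with $\varphi_0=1$. If $\ell$ is the left endpoint of $I$, then
$$\mu(x)\varphi_n'(x)=-\lambda_n\int_\ell^x\varphi_n\,\mu , \tag{1}$$
and similarly on the right. The endpoint $\ell$ is *natural* if $\mu(x)^{-1}\int_\ell^x\mu$ is not integrable near $\ell$. If neither endpoint is natural, the spectrum is discrete. The functions $\psi_n=\sqrt\mu\,\varphi_n$ satisfy $H\psi_n=\lambda_n\psi_n$, where
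$$H=-\partial^2+u,\qquad u=b'/2+b^2/4. \tag{2}$$

**Assumption 2 (Tails).** Either the spectrum of $L$ is discrete, or $u$ has a limit in $[-\infty,\infty]$ at each natural endpoint.

This imposes nothing when there is no natural endpoint.

**Assumption 3 (Emissions).** The likelihood $x\mapsto f_y(x)$ of each observation $y$ is bounded, and at least one likelihood is nonconstant.

Functions that agree almost everywhere are identified. Let $y_0,\dots,y_n$ be the data, and let $\Delta_i>0$ be the time gap following $y_i$. By reversibility, the predictive density is proportional to
$$\mu\cdot P_{\Delta_n}f_{y_n}\cdots P_{\Delta_1}f_{y_1}P_{\Delta_0}f_{y_0}. \tag{3}$$

We call the model **computable** if, for each finite data sequence, there is a countable set of functions whose finite linear combinations contain (3) for all choices of the gaps. Weights may be negative, and the number of terms is unrestricted. Every model with a conjugate death process dual and no deterministic component is computable in this sense.

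### 2.2 Necessary and sufficient conditions for computable inference

Let $\alpha,\beta>0$, and let $\rho$ be a real rational function with no zero or pole in $[0,1]$. Consider the generator
$$\mathcal A=\tfrac12z(1-z)\partial_z^2+\Big[\tfrac12\big(\alpha(1-z)-\beta z\big)+z(1-z)\frac{\rho'(z)}{\rho(z)}\Big]\partial_z . \tag{4}$$
This is a WF diffusion with mutation and frequency-dependent selection $\rho'/\rho$. Its stationary density is proportional to $z^{\alpha-1}(1-z)^{\beta-1}\rho(z)^2$. We call it an **exceptional WF diffusion** if the following holds.

**(M)** For every $\lambda\in\mathbb C$, all solutions of $\mathcal Ag=-\lambda g$ are meromorphic at each complex zero and pole of $\rho$.

This is a finite system of algebraic equations for the zeros and poles. The neutral case $\rho=1$ is included. Let $W$ be the span of the eigenfunctions of $\mathcal A$, and let $\mathcal R$ be the algebra of real polynomials $f$ with $fW\subseteq W$.

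**Theorem 1.** *Under Assumptions 1–3, the model is computable if and only if both of the following hold.*

1. *There are $c>0$ and an increasing diffeomorphism $z:I\to(0,1)$ such that $z(X_{ct})$ is an exceptional WF diffusion.*
2. *Every likelihood, as a function of $z$, belongs to $\mathcal R$.*

Necessity rests on the following statement about eigenfunctions.

**Proposition 2.** *Let Assumptions 1–2 hold. Let $V_0$ be a space spanned by bounded eigenfunctions and containing $1$. If $f$ is nonconstant and $fV_0\subseteq V_0$, then condition 1 of Theorem 1 holds and $f\in\mathcal R$.*

### 2.3 Recursive formulae

The degree of a rational function is the degree of its numerator minus that of its denominator.

**Theorem 3.** *Consider an exceptional WF diffusion, with stationary density $\mu$.*

*(a) $\mathcal R$ contains every real polynomial $f$ such that $f-f(z_0)$ vanishes to order at least $|1-2\varepsilon|$ at each $z_0\in\mathbb C$ where $\rho$ has order $\varepsilon\ne0$.*

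*(b) The eigenfunctions are rational, and their degrees are distinct and bounded below. The normalised eigenfunction $\phi_j$ of degree $j$ has eigenvalue $-\Lambda_j$, where $\Lambda_j=\frac12j(j+\alpha+\beta-1+2\deg\rho)$.*

*(c) Let the likelihoods belong to $\mathcal R$, and put $F^y_{jk}=\int f_y\phi_j\phi_k\,\mu$. Then $F^y_{jk}=0$ for $|j-k|>\deg f_y$. The predictive density after $y_n$ is $\mu\sum_jw^{(n+1)}_j\phi_j$, where $w^{(0)}_j=\delta_{j0}$ and*
$$w_j^{(n+1)}=\frac{e^{-\Lambda_j\Delta_n}}{c_n}\sum_kF^{y_n}_{jk}w_k^{(n)},\qquad c_n=\sum_kF^{y_n}_{0k}w_k^{(n)} .$$
*The likelihood of the data is $c_0\cdots c_n$. The predictive density has at most $C+\sum_{i\le n}\deg f_{y_i}$ terms, where $C$ depends only on the signal.*

*(d) If the likelihoods are also strictly positive on $[0,1]$, the same bound holds for mixtures with nonnegative weights, drawn from a fixed countable family of probability densities.*

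Omitting the exponential factor in the last step gives the filtering density. By reversibility, the same recursion run backwards gives the likelihood of future observations given the current state, and hence the smoothing densities.

### 2.4 Duals with a deterministic component

Kon Kam King et al. (2020) index the components by $\mathbf m\in\mathbb Z_+^K$ and by a parameter $\theta\in\Theta\subseteq\mathbb R^l$. Let $h(\cdot,\mathbf m,\theta)$ be bounded probability densities with respect to $\mu$, with $h(\cdot,\mathbf 0,\theta_0)=1$. Their duality and $h$-stability assumptions give
$$P_th(\cdot,\mathbf m,\theta)=\sum_{\mathbf n\le\mathbf m}p_{\mathbf m,\mathbf n}(t;\theta)\,h(\cdot,\mathbf n,\Theta_t(\theta)), \tag{5}$$
$$h(\cdot,\mathbf m,\theta)\,h(\cdot,\mathbf m',\theta')\propto h(\cdot,d(\mathbf m,\mathbf m'),e(\theta,\theta')), \tag{6}$$
where $t\mapsto\Theta_t(\theta)$ is continuous.

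**Theorem 4.** *Let Assumption 1, (5) and (6) hold. Suppose that $e$ is continuous and that $(\mathbf m,\theta)\mapsto h(\cdot,\mathbf m,\theta)$ is injective.*

*(a) If $\Theta$ has more than one point, then $X$ is an OU or a CIR process up to a change of variable.*

*(b) If $\Theta$ is a single point, $K\ge1$ and Assumption 2 holds, then $X$ satisfies condition 1 of Theorem 1.*

### 2.5 Illustration

**A computable model with selection.** Take $\alpha=\beta=1$ and $\rho=1/(1+sz)$, with $s>-1$ and $s\neq0$. The signal solves
$$dZ_t=\Big[\tfrac12-Z_t-\frac{sZ_t(1-Z_t)}{1+sZ_t}\Big]dt+\sqrt{Z_t(1-Z_t)}\,dB_t .$$
With $v=1+sz$, a direct calculation gives
$$\mathcal Av^j=\tfrac j2\big[-(j-1)v^j+(j-2)(2+s)v^{j-1}-(j-3)(1+s)v^{j-2}\big].$$
So the algebra spanned by the $v^j$ with $j\ge0$, $j\ne1$, is invariant. It contains $p(z)=z^2+2z(1-z)/(2+s)$, the frequency of a trait with penetrance $1/(2+s)$ in heterozygotes. Binomial samples with success probability $p(Z_t)$ therefore give a computable model.

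**Genic and diploid selection.** For a WF signal, the diffusion coefficient forces the change of variable in Theorem 1 to be the identity. A nonzero polynomial is never the logarithmic derivative of a rational function. So with positive mutation rates and a nonzero polynomial selection term, no emission satisfying Assumption 3 gives a computable model. By Theorem 4, a deterministic component of the kind considered there does not help.

## 3 Approximation by computable models

Let $s$ be the scale function of $X$, normalised by $s'=1/\mu$.

**Theorem 5.** *Let Assumption 1 hold. Let the observations take finitely many values, with probabilities continuous in $x$. Then there are computable models $(Z^k,Y^k)$ and increasing maps $s_k$ such that, for any fixed sampling times, $(s_k(Z^k_{t_i}),Y^k_i)_{i\le n}$ converges in law to $(s(X_{t_i}),Y_i)_{i\le n}$.*

## 4 Discussion

Under Assumptions 1–3, finiteness of the mixtures determines the form of both the signal and the emissions, and it forces linear growth.

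Several restrictions remain. The proof is one-dimensional. The sampling gaps must be allowed to vary: with a fixed gap, each data sequence gives a single predictive density and our definition would be empty. A continuous parameter is covered only under the product rule (6). Assumption 2 is used only in Step 3 of the proof of Proposition 2, and we do not know whether it can be removed. Theorem 5 gives no rate.

## Appendix

### Proof of Theorem 3

Let $\rho$ have order $\varepsilon\ne0$ at $z_0$. Put $\gamma=1-2\varepsilon$, $\gamma_-=\min(0,\gamma)$ and $\gamma_+=\max(0,\gamma)$. Then
$$\mathcal A(z-z_0)^s=\tfrac12z_0(1-z_0)\,s(s-\gamma)(z-z_0)^{s-2}+\cdots. \tag{7}$$
Let $W(z_0)$ be the space of formal Laurent series $g$ at $z_0$ with $\operatorname{ord}\mathcal A^kg\ge\gamma_-$ for all $k\ge0$. It is closed in the $(z-z_0)$-adic topology.

By (M) there are Frobenius solutions of orders $0$ and $\gamma$ whose coefficients are polynomial in $\lambda$. Their coefficients of $\lambda^k$ lie in $W(z_0)$ and have orders $2k$ and $\gamma+2k$. Since $\gamma$ is odd, $W(z_0)$ contains all series of order at least $\gamma_+$. Hence every $f$ as in (a) preserves $W(z_0)$.

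Let $\widetilde W$ consist of the real rational functions that belong to every $W(z_0)$ and have no finite poles other than these points. By (1), an eigenfunction is the Frobenius solution of exponent $0$ at both endpoints, so it is holomorphic near $[0,1]$. By (M) it is meromorphic on $\mathbb C$. It is rational because $\infty$ is a regular singular point. Thus $W\subseteq\widetilde W$.

At infinity $\mathcal Az^j=-\Lambda_jz^j+O(z^{j-1})$. So the elements of $\widetilde W$ of degree at most $N$ form an invariant space $W_N$ of dimension at most $N+C$. This space lies in the domain of the self-adjoint generator, so it is spanned by eigenfunctions. Hence $W=\widetilde W$, which proves (a). The degree of an eigenfunction determines its eigenvalue, which proves (b).

If $f_y\in\mathcal R$, then $f_y\phi_k\in W_{k+\deg f_y}$. Together with symmetry, this shows that $F^y$ is banded. The rest of (c) is (3) written in the basis $\phi_j$.

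In case (d), the predictive density divided by $\mu$ is strictly positive on $[0,1]$, so it is interior to the cone of positive elements of $W_N$. It is therefore a nonnegative combination of at most $\dim W_N$ positive elements with rational coordinates in the basis $\phi_j$. ∎

### Proof of Theorem 1

Sufficiency is Theorem 3. For necessity, let $f=f_y$ be nonconstant, and let $q=fP_{\Delta_{n-1}}f\cdots P_{\Delta_0}f$.

The uncountably many functions $P_tq$ lie in a space of countable dimension, so there is a nontrivial relation $\sum c_iP_{t_i}q=0$. The spectral measure of $q$ is then carried by the finitely many real zeros of $\sum c_ie^{-\lambda t_i}$. Thus $q$ is a finite sum of eigenfunctions.

Each of these eigenfunctions is a linear combination of functions $P_tq$, and so is bounded. Together with $1$, and as $q$ varies, they span a space $V_0$ with $fV_0\subseteq V_0$. Proposition 2 applies. The change of variable it provides depends only on the diffusion coefficient, so it is the same for all $y$. ∎

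### Proof of Proposition 2

Let $\mathbb F=\bigcup_N\mathbb C((\zeta^{1/N}))$ be the field of formal Puiseux series, and put $\delta=\zeta\partial_\zeta$. We use the following known results.

* **Formal theory** (van der Put and Singer, 2003, Ch. 3). A linear differential operator over $\mathbb F$ factors into operators of first order. If nonzero, it is surjective on $\mathbb F[\log\zeta]$. If it is not regular singular, it has a right factor $\partial_\zeta-\omega$ with $\operatorname{ord}\omega<-1$.
* **Malgrange (1989).** Let $F$ be holomorphic, and let $y\in\mathbb C[[\zeta]]$ solve $F(\zeta,y,\delta y,\dots,\delta^ny)=0$ with $F_{Y_n}\neq0$ along $y$. If the linearisation $\sum F_{Y_i}\delta^i$ along $y$ is regular singular, meaning $\operatorname{ord}F_{Y_i}\ge\operatorname{ord}F_{Y_n}$ for all $i$, then $y$ converges.
* **Ingham (1936).** If the real numbers $\omega_n$ are at mutual distance at least $1$, then $\|\sum a_ne^{\mathrm i\omega_ns}\|_{L^2(0,4\pi)}\asymp\|a\|_{\ell^2}$.

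Steps 1–2 are algebraic. Steps 3–6 show that the signal has the form (4) with $\rho$ analytic. Steps 7–8 show that $\rho$ is rational and satisfies (M).

#### Step 1. Multipliers

Let $V\subseteq V_0$ be the smallest space that contains $1$ and is stable under $L$ and under multiplication by $f$. It is spanned by eigenfunctions $\varphi_n$, $n\in E$. The set $E$ is infinite because $V$ contains all powers of $f$. A nonzero element of $V$ solves a monic linear differential equation, so it has finite order at each point of $I$.

Let $R=\{g:gV\subseteq V\}$. This is a subalgebra of $V$ containing $f$. For $g\in R$, the matrix $\langle g\varphi_n,\varphi_m\rangle$, $n,m\in E$, is symmetric and has finitely many nonzero entries in each row and column.

The space $\psi_0V$ is stable under $H$ and $R$, and hence under $D=[f,H]=2f'\partial+f''$. For $g,\tilde g\in R$ we have $[[g,H],\tilde g]=2g'\tilde g'$, so $g'\tilde g'\in R$. It follows that $f'\partial$ preserves the fraction field $\operatorname{Frac}R$. This field therefore contains $f''=f'(f'^2)'/(2f'^2)$ and $f'f'''$. Next,
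$$D^2-4f''D+4f'^2H=4f'^2u+2f'f'''-3f''^2 .$$
Multiplied by $f'^2$, the left side preserves $\psi_0V$. Hence
$$u\in\operatorname{Frac}R. \tag{8}$$

Consider an interval on which $f'\ne0$. Let $A$ be the complex algebra generated by $1/f'$ and by $\varphi_i,\varphi_i'$ for the finitely many eigenfunctions that occur in $f$ and $f'^2$. It contains
$$b=Lf/f'-(f'^2)'/(2f'^2).$$
So $A$ is stable under $\partial$ and contains $V$. Its generators solve a polynomial system of differential equations. They are therefore analytic on that interval, and $A$ is a finitely generated domain.

#### Step 2. Formal expansions

Let $\mathbb K$ be a differential field of meromorphic functions on such an interval, or of their germs at one of its ends, containing $\mathbb C$, $R$ and $f'$. Let $\iota:\mathbb K\to\mathbb F$ be an embedding that carries $\partial$ to a multiple of $\partial_\zeta$.

Then $\iota$ extends to a differential homomorphism on $\mathbb K[b]\supseteq V$. If $b$ is algebraic over $\mathbb K$, this holds because $\mathbb F$ is algebraically closed. Otherwise, send $b$ to a solution in $\mathbb F$ of the Riccati equation (2), which exists because $H$ factors.

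The extension is injective on $V$. Indeed, if $\iota\varphi_n=0$, then $\iota\varphi_m=0$ for every $\varphi_m$ occurring in $f\varphi_n$, since the eigenvalues are distinct. By symmetry, the eigenfunctions with nonzero image span a space stable under $f$. This space contains $1$, so it equals $V$.

Write the action of $L$ on $\mathbb F$ as $L\zeta^s=\chi(s)\zeta^{s-m}+\cdots$, where $\chi\not\equiv0$ is a polynomial of degree at most $2$. We shall use the following fact.

**(O)** *If $m>0$, the orders of the $\iota\varphi_n$ are roots of $\chi$, and all orders in $\iota V$ lie in $\{\text{roots of }\chi\}+m\mathbb Z_+$.*

The first claim follows from the eigenvalue equation, and it bounds the orders in $\iota V$ from below. The second follows because $L$ lowers the order by exactly $m$ until a root is reached. Both claims apply also to the complex span of $\iota V$.

#### Step 3. No endpoint is natural

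Suppose first that the spectrum is discrete, and take $n\in E\setminus\{0\}$. Then $\varphi_n$ has finitely many zeros, and we may assume it is positive near $\ell$. By (1) it increases as $x\downarrow\ell$, so $-\varphi_n'\ge C\mu^{-1}\int_\ell^x\mu$ there, with $C>0$. Since $\varphi_n$ is bounded, $\ell$ is not natural.

Now suppose that $\ell$ is natural and that $u$ has a limit there. If $u$ were constant, the existence of two orthogonal eigenfunctions would force $I$ to be bounded. Then $\psi_0$ would vanish at most to first order at $\ell$, and $\ell$ would not be natural.

So $u$ is nonconstant. By (8), write $u=g_1/g_2$ with $g_1,g_2\in R$. Choose $x_0\in I$ with $g_2(x_0)\ne0$ and $u(x_0)\ne\lim_\ell u$. Then $G=\sum_i(g_i-g_i(x_0))^2\in R$ vanishes at $x_0$, and $\liminf_\ell G>0$.

For large $N$, the function $g=(1-G/\sup G)^N\in R$ satisfies $\int g\mu>\limsup_\ell g$. Since $g$ is a finite sum of bounded eigenfunctions, $P_tg\to\int g\mu$ uniformly.

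At a natural endpoint, however, the probability of reaching a fixed interior point by time $t$ tends to $0$ as the starting point tends to $\ell$ (Itô and McKean, 1965). Hence $\limsup_\ell P_tg\le\limsup_\ell g$ for all $t$, a contradiction.

The right endpoint is treated in the same way. In particular the spectrum is discrete, and we order it increasingly.

#### Step 4. Orders at an endpoint

Put $\mathcal Gg(x)=\int_\ell^x\mu(y)^{-1}\int_\ell^yg\mu\,dy$ and $U_j=\mathcal G^j1$. These are finite by Step 3, and $U_{j+1}\le U_1U_j$.

By (1), every $g\in V$ has a limit at $\ell$, and $g=g(\ell)+\mathcal GLg$. In particular $\varphi_n(\ell)\neq0$ for $n\in E$, by uniqueness for this Volterra equation. Call the least $j$ with $L^jg(\ell)\ne0$ the *order* of $g$. By the Vandermonde determinant, every nonzero $g\in V$ has finite order, and all orders occur. If $g$ has order $j$, then $g\sim L^jg(\ell)\,U_j$. For $j\ge1$ the same relation holds between the derivatives.

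Let $v=\pm(f-f(\ell))$, with the sign that makes it positive near $\ell$, and let $d\ge1$ be its order. We claim that
$$U_j\asymp\zeta^j\ \text{ as }x\downarrow\ell,\qquad\text{where }\zeta=v^{1/d}. \tag{9}$$

Put $r_j=U_{j-1}/U_j$, which tends to infinity at $\ell$. If $U_j/U_{j-1}$ increases in $x$, then $U_{j+1}/U_j$ also increases and is smaller, because each integration replaces a ratio by a running average. By induction, $r_1\le r_2\le\cdots$.

For $n\ge2$,
$$L(v^n)/v^n=nLv/v+n(n-1)(v'/v)^2\asymp r:=Lv/v+(v'/v)^2 .$$
The left side is asymptotic to $r_j$, where $j$ is the order of $v^n$. By monotonicity, $r_j=O(r)$ for all $j$, and $r_j\asymp r$ for each large $j$.

Multiplication by $v$ takes order $j$ to an order $\tau(j)$. The map $\tau$ is strictly increasing with $\tau(0)=d$, so $\tau(j)\ge j+d$. Taking $j$ large gives $v\asymp U_{\tau(j)}/U_j=O(r^{-d})$. On the other hand $v\asymp(r_1\cdots r_d)^{-1}$. Hence $r_1\asymp r$, so $r_j\asymp r$ for every $j$, and (9) follows.

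Since $v'^2\in R$ and $v'^2=O(v^2r)$, we obtain
$$a:=\zeta'^2\asymp\zeta^k\quad\text{for an integer }k\ge1 .$$
On either side of an interior point $x_0$ we use the same notation, with $v=|f-f(x_0)|$, the usual order of vanishing, and $k=0$.

In both situations, each nonzero element of $\operatorname{Frac}R$ is comparable in modulus to an integer power of $\zeta$. The ratio of two elements of equal order has a finite nonzero limit. Subtracting leading terms repeatedly expands every element in powers of one of least positive order, and hence in powers of $\zeta$.

Taking asymptotic series therefore embeds $\mathbb K=\mathbb C(R,f',\zeta)$ in $\mathbb F$. The embedding commutes with $\partial_\zeta$, because $\mathbb K$ is stable under $\partial_\zeta$ and asymptotic series may be integrated. Extend it as in Step 2, and write $L=a\partial_\zeta^2+c\,\partial_\zeta$ with $c=\zeta''+b\zeta'$.

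Suppose $k\ge2$. Then $\ell=-\infty$, and $b=(Lv-v'')/v'\asymp\zeta^{-k/2}$ is positive near $\ell$. As $1/b\to0$ on a half-line, $(1/b)'=1/2-2u/b^2$ cannot tend to $1/2$ or to $\pm\infty$. So $u$ has order $-k$. Equation (2) now gives $\operatorname{ord}\iota b=-k/2$, and thus
$$\operatorname{ord}\iota c=0\qquad\text{if }k\ge2. \tag{10}$$

#### Step 5. Multipliers are analytic in $\zeta$

Identify functions with their images under $\iota$. These generate a differential subfield $\mathbb K_1\subset\mathbb F$, which is finitely generated by Step 1.

Let $y\in R$, and let $F(\zeta,y,\dots,\delta^ny)=0$ be an irreducible polynomial equation of least order, so that $F_{Y_n}\ne0$ along $y$. We show that its linearisation is regular singular.

Suppose not. Then the linearisation annihilates a symbol $w$ with $\partial_\zeta w=\omega w$, where $\omega\in\mathbb F$ has order $-p<-1$. We construct a differential homomorphism
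$$\Phi=\mathrm{id}+wS+w^2S_2:\ \mathbb K_1\to\mathbb F[\log\zeta][w]/(w^3),\qquad \Phi(\zeta)=\zeta,\quad Sy=1 .$$
The series $y+w+\sigma w^2$ solves $F=0$ if $\sigma$ solves an inhomogeneous linear equation, which is possible by surjectivity. This defines $\Phi$ on the differential field generated by $\zeta$ and $y$. Adjoin the other generators of $\mathbb K_1$ one at a time. For each of them, the minimal equation over the preceding field gives successive linear equations for the coefficients of $w$ and $w^2$, which are solvable for the same reason.

Put $M=\max(2p-\operatorname{ord}a,\ p-\operatorname{ord}c)$. Then $M>0$, directly if $k\le1$ and by (10) otherwise. Let $A_0,B_0$ be the coefficients of $\zeta^{-M}$ in $a\omega^2$ and $c\omega$; they are not both zero.

Give $\log\zeta$ order $0$, and give $w$ a large order $N$. Then $\Phi(a)\partial_\zeta^2+\Phi(c)\partial_\zeta$ acts on terms containing $w^j$ as multiplication by
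$$(A_0j^2+B_0j)\,\zeta^{-M},$$
up to terms of higher order. For $g\in V$, the iterates $L^ig$ span a space of finite dimension. So the lowest-order part of $\Phi(g)$ can contain $w^j$ only if $A_0j^2+B_0j=0$.

We deduce that
$$\operatorname{ord}Sg>\operatorname{ord}g-N\qquad\text{for all nonzero }g\in R. \tag{11}$$
If $A_0+B_0\neq0$, this follows from the same argument modulo $w^2$. If $A_0+B_0=0$, then $j=2$ is excluded, so the lowest-order part of $\Phi(g)$ has the form $g_0+g_1w$. Its square is the lowest-order part of $\Phi(g^2)$ and contains $g_1^2w^2$. Hence $g_1=0$, which gives (11).

Now $y\in\mathbb R[[\zeta]]$ is algebraic over $\mathbb R((v))$, since $v=\zeta^d$. Let $Q\in\mathbb R[[v]][Y]$ be its minimal polynomial, and let $Q_j$ be the truncation of $Q$ at $v^j$. The elements $Q_j(v,y)\in R$ have orders tending to infinity. But $Sv=0$, so $S(Q_j(v,y))=\partial_YQ_j(v,y)$, whose order is finite and eventually constant. This contradicts (11).

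By Malgrange's theorem, the series of $y$ converges to a function $\hat y$. Subtracting the equations for $y$ and $\hat y$ gives a monic linear equation in $\delta$ for $y-\hat y$, with bounded coefficients. A solution that is flat at $\zeta=0$, together with its derivatives, vanishes by Gronwall's inequality. So $y=\hat y$.

At an interior point $a(0)\ne0$, so $x$ and $\zeta$ are analytic functions of each other on either side. Elements of $R$ are smooth, so they are analytic on $I$. By (8) and (2), so are $u$ and $b$.

#### Step 6. The endpoints are of Wright–Fisher type

Suppose $k\ge2$. Let $\mathcal M$ be the field of germs meromorphic in $\xi=\zeta^{1/2}$ at $0$. It contains $R$ and $u$, and it is stable under $\partial$. Hence, for $n\in E$,
$$\psi_n=A_n\psi_0+B_n\psi_0'\quad\text{with real }A_n,B_n\in\mathcal M .$$
Let $n\in E\setminus\{0\}$. If $b\in\mathcal M$, put $y_n=\varphi_n$, which is then a bounded element of $\mathcal M$.

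Otherwise put $y_n=B_n$. This is nonzero, since $\varphi_n\in\mathcal M$ would imply $b\in\mathcal M$. As $\psi_0$ and $\psi_0'$ are independent over $\mathcal M$, the eigenvalue equation becomes
$$(\partial^2+\lambda_n)A_n=-2uB_n'-u'B_n,\qquad(\partial^2+\lambda_n)B_n=-2A_n' .$$
Therefore $(\partial^2+\lambda_n)^2B_n=2(2uB_n'+u'B_n)'$.

The same two equations show that $A_n+B_n\partial$ maps every solution of $H\vartheta=0$ to a solution of $H\vartheta=\lambda_n\vartheta$. Take a real solution $\vartheta_0$ of the former with $\psi_0\vartheta_0'-\psi_0'\vartheta_0=1$, and call its image $\vartheta_n$. Then
$$B_n=\psi_0\vartheta_n-\vartheta_0\psi_n. \tag{12}$$
Near $\ell$ we have $|\psi_n|\asymp\psi_0$, and $\mu$ is increasing. Reduction of order gives $B_n=O(1+|x|)=O(\xi^{-k})$.

In both cases $y_n$ solves a monic equation in $\partial$ of order $2$ or $4$, with coefficients holomorphic on a fixed punctured disc $0<|\xi|\le3\xi_0$. The coefficient $j$ places below the leading one is $O(\lambda_n^{j/2})$ on compact subsets. Also $\xi^ky_n$ is holomorphic on the whole disc.

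The inequalities of Gronwall and Cauchy give
$$\max_{|\xi|=3\xi_0}|\xi^ky_n|\le e^{C\sqrt{\lambda_n}}\max_{|\xi|=2\xi_0}|\xi^ky_n| .$$
By Jensen's formula, $y_n$ has at most $C'\sqrt{\lambda_n}$ zeros with $0<\xi<2\xi_0$.

This range of $\xi$ is a half-line in $x$. On any compact subinterval of length $T$, Sturm comparison gives $\psi_n$ at least $T\sqrt{\lambda_n}/\pi-O(1)$ zeros. The same holds for $y_n$: by (12), $B_n$ vanishes or alternates in sign at the zeros of $\psi_n$. Taking $T>\pi C'$ and $n\to\infty$ gives a contradiction.

So $k=1$. Then $\ell$ is finite, say $\ell=0$, and $\zeta\asymp x^2$ is an analytic function of $x^2$. The elements of $R$ are even and analytic, and $u$ is even and meromorphic.

The orders $d$ and $2d-1$ of $v$ and $v'^2$ are coprime, so $R$ contains elements of every large order. For large $N$, the element $v^NLv\in V$ can therefore be approximated to any order by elements of $R$. Hence $y=xb=x(Lv-v'')/v'$ has an asymptotic power series in $x^2$. It solves
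$$xy'=y-y^2/2+2x^2u .$$
Here $x^2u$ has no pole, since $y$ is bounded. Malgrange's theorem and Gronwall's inequality show, as before, that $xb$ is even and analytic at $0$. The right endpoint is treated in the same way.

#### Step 7. All multipliers are algebraic over $\mathbb C(f)$

Rescale space and time so that $I=(0,\pi)$, and put $z=\sin^2(x/2)$. By Steps 5–6, $L=2\mathcal A$ with $\mathcal A$ as in (4), where so far $\rho$ is only positive and analytic on $[0,1]$. Integrability of $\mu$ gives $\alpha,\beta>0$.

By (1), all $\varphi_n$ are holomorphic in $z$ on a fixed neighbourhood of $[0,1]$. So they are even, $2\pi$-periodic and holomorphic on a strip $|\operatorname{Im}x|\le2\eta$. Take $\eta$ so small that $\rho$ and $f'$ have no nonreal zeros there. Conjugation by $\rho$ turns $L$ into a Jacobi operator plus a bounded potential. By the min–max principle,
$$k_n:=\sqrt{\lambda_n}=n+\kappa+O(1/n),\qquad\kappa=(\alpha+\beta-1)/2 .$$

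*A Riesz system.* On the rectangle $0\le\operatorname{Re}x\le4\pi$, $\eta/4\le\operatorname{Im}x\le\eta$, the equation $H\psi=\lambda_n\psi$ has solutions $e^{\mp\mathrm ik_nx}(1+O(1/n))$ (Olver, 1974, Ch. 6). Let $C_n^{\mp}$ be the coefficients of $\psi_n$ in this basis. The maximum of $|\psi_n|$ at height $y$ is comparable to $|C_n^-|e^{k_ny}+|C_n^+|e^{-k_ny}$.

Compare the heights $\eta/4$ and $\eta/2$, using the maximum principle for $\varphi_n$. This gives $|C_n^+|\le C|C_n^-|e^{3k_n\eta/4}$, so the second term is exponentially negligible at height $\eta$.

Let $J$ be the segment $x=s+\mathrm i\eta$, $0\le s\le4\pi$. On $J$, a multiple $e_n$ of $\psi_n$ and a second solution $\tilde e_n$ satisfy
$$e_n=e^{-\mathrm i(n+\kappa)s}+O(1/n),\qquad\tilde e_n=e^{\mathrm i(n+\kappa)s}+O(1/n).$$
By Ingham's inequality and $\sum n^{-2}<\infty$, there is $n_0$ such that
$$\Big\|\sum_{n\ge n_0}(a_ne_n+\tilde a_n\tilde e_n)\Big\|_{L^2(J)}\asymp\|a\|_{\ell^2}+\|\tilde a\|_{\ell^2}. \tag{13}$$

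For $g\in R$, write $g=\sum_j\hat g_je^{-\mathrm ijs}$ on $J$. These coefficients decay exponentially, and evenness gives $\hat g_{-j}=e^{-2j\eta}\hat g_j$.

For $n\in E$, write $ge_n=\sum_mG_{nm}e_m$. The matrix has finite columns, so the least $m$ in this sum tends to infinity with $n$. Also $ge_n=\sum_{|j|\le n/2}\hat g_je_{n+j}+O(1/n)$. Hence (13) gives
$$\big\|(G_{n,n+j}-\hat g_j)_j\big\|_{\ell^2}=O(1/n). \tag{14}$$
In particular, if $\hat g_j\ne0$, then $n\pm j\in E$ for all large $n\in E$.

**Claim.** *Let $S$ be a derivation from $A$ to the functions analytic near $J$, and suppose that it commutes with $\partial$. Then there is a constant $\gamma$ such that $Sg=\mathrm i\gamma g'$ for all $g\in R$.*

Extend $S$ to $\psi_0A$ by setting $S\psi_0=\psi_0\int Sb/2$. It still commutes with $\partial$, so $(H-\lambda_n)Se_n=-(Su)e_n$ for $n\in E$. Variation of constants gives
$$Se_n=p_ne_n+q_n\tilde e_n+O(1/n)$$
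for some constants $p_n,q_n$. Apply $S$ to $ge_n=\sum G_{nm}e_m$. By Cauchy–Schwarz, $\sum_m|G_{nm}|/m\to0$. So in $L^2(J)$,
$$\sum_mG_{nm}(p_m-p_n)e_m+\sum_mG_{nm}q_m\tilde e_m=(Sg)e_n+q_ng\tilde e_n+o(1). \tag{15}$$

First take $g=f$, and fix $j_0>0$ with $\hat f_{j_0}\ne0$. We have $f\tilde e_n=\sum_{|j|\le n/2}\hat f_{-j}\tilde e_{n+j}+O(1/n)$. Compare the coefficients of $\tilde e_{n+j_0}$ in (15), using (13) and (14). This yields
$$|q_{n+j_0}|\le\big(e^{-2j_0\eta}+o(1)\big)|q_n|+C .$$
The large elements of $E$ form finitely many progressions of step $j_0$. Hence $q_n$ is bounded.

For any $g\in R$, it now follows from (13) and (15) that the vectors
$$a_{n,j}=G_{n,n+j}(p_{n+j}-p_n)$$
are bounded in $\ell^2$. Here $a_{n,j}=0$ if $n+j\notin E$. Multiply (15) by $e^{\mathrm i(n+\kappa)s}$. The terms containing $\tilde e$ tend weakly to $0$, so $\sum_ja_{n,j}e^{-\mathrm ijs}\to Sg$ weakly. In particular, each $a_{n,j}$ converges as $n\to\infty$ in $E$.

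For $g=f$, this shows that $p_{n+j_0}-p_n$ has a limit, which we write as $\gamma j_0$. Therefore $p_n=\gamma n+o(n)$ on $E$. For general $g$ and $j$ there are two cases.

* If $\hat g_j\neq0$, then $p_{n+j}-p_n$ converges, and its limit must be $\gamma j$.
* If $\hat g_j=0$, then (14) gives $a_{n,j}=O(1/n)\,o(n)\to0$.

So $Sg=\gamma\sum_jj\hat g_je^{-\mathrm ijs}=\mathrm i\gamma g'$, which proves the Claim.

Suppose now that $f$ and some $g\in R$ are algebraically independent. Then $\operatorname{Frac}A$ has a derivation $\mathcal D$ with $\mathcal Df=0$ and $\mathcal Dg\ne0$. After clearing denominators, $\mathcal D$ preserves $A$. Choose $x_0\in J$ with $\mathcal Dg(x_0)\ne0$, and define
$$Sy=\sum_{j\ge0}(\mathcal D\partial^jy)(x_0)\,\frac{(x-x_0)^j}{j!},\qquad y\in A .$$
This is a derivation that commutes with $\partial$. On the generators of $A$ it solves the linearisation of their polynomial system, so the series converge and continue along $J$.

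Since $Sf(x_0)=0$ and $f'(x_0)\ne0$, the Claim gives $\gamma=0$. Then $Sg=0$, contradicting $Sg(x_0)\neq0$.

#### Step 8. Conclusion

*Multipliers are polynomials.* The finitely generated field $\mathbb C(R,f')$ is algebraic over $\mathbb C(f)$. Embed it in $\mathbb F$ with $f\mapsto1/\zeta$, and apply Step 2. The image lies in $\mathbb C((\zeta^{1/N}))$ for a single $N$.

The powers of $f$ have orders unbounded below, so $m\le0$ by (O). There are nonzero eigenvalues, so $m=0$ and $-\lambda_n=\chi(o_n)$, where $o_n=\operatorname{ord}\iota\varphi_n$. The $o_n\in N^{-1}\mathbb Z$ are therefore distinct.

Let $g\in R$. If $\varphi_j$ occurs in $g\varphi_n$, then $o_j\ge o_n+\operatorname{ord}\iota g$. By symmetry the same holds with $j$ and $n$ exchanged. So the number of nonzero entries in a row of $G$ is bounded. By (14), $g$ has finitely many nonzero Fourier coefficients. Thus $R\subseteq\mathbb R[z]$, and $u$ is rational in $z$ by (8).

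Apply Step 2 again, with $\zeta=e^{\mathrm ix}$. Once more $m=0$, so $\iota b$ has no pole. Hence $u$ is bounded at $z=\infty$.

*Trivial monodromy.* Let $x_0$ be nonreal, and apply Step 2 with $\zeta=x-x_0$. If $f-f(x_0)$ has order $d$, then $f'^2$ has order $2d-2$. So the orders of the field $\mathbb C(R)$ form $\mathbb Z$ or $2\mathbb Z$.

In the second case, the completion of $\mathbb C(R)$ is the fixed field of an involution $\zeta\mapsto\sigma(\zeta)$ of $\mathbb C((\zeta))$. Since it fixes $f$ and $f'^2$, we get $\sigma'^2=1$, so $\sigma=-\zeta$. Then $f$ is even about both $0$ and $x_0$, and has the nonreal period $2x_0$. This is impossible for a nonconstant trigonometric polynomial. Hence the complex span of $R$, and so that of $V$, contains elements of all large integer orders.

By (O), $\iota b$ cannot have a pole of order greater than $1$, since all orders would then lie in $m\mathbb Z_+$ with $m>2$. So $m=2$ and $\chi(s)=s(s-\gamma)$, and $\gamma$ must be an odd integer. Thus $x_0$ is at worst a regular singular point of $H$, with integer exponents $(1\pm\gamma)/2$.

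By the argument for (O), the eigenfunctions of order $\max(0,\gamma)$ span a space whose orders all have the same parity. A subspace of finite codimension misses only finitely many orders. So infinitely many $\iota\varphi_n$ have order $\min(0,\gamma)$.

For these $n$, the series $\exp(\int\iota b/2)\,\iota\varphi_n$ solves $H\psi=\lambda_n\psi$, has the smaller exponent and contains no logarithm. The obstruction to such a solution is a polynomial in $\lambda$, so it vanishes identically. All solutions of $H\psi=\lambda\psi$ are therefore meromorphic at $x_0$, for every $\lambda$.

*Identification.* The function $\rho\propto\psi_0\,z^{1/4-\alpha/2}(1-z)^{1/4-\beta/2}$ is holomorphic near $[0,1]$, and it continues meromorphically to $\mathbb C$. It has polynomial growth because $u$ is bounded at infinity. Hence $\rho$ is rational, and (M) holds.

Finally, let $z_0$ be a zero or pole of $\rho$. By (7), the orders in $W(z_0)$ lie in $\{0,\gamma\}+2\mathbb Z_+$, with $\gamma$ as in (7). The complex span of $V$ contains all large orders, and applying $\mathcal A$ repeatedly shows that it contains every order in this set. It is therefore dense in $W(z_0)$. So $f$ preserves each $W(z_0)$, and $f\in\mathcal R$ by the proof of Theorem 3. ∎

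### Proof of Theorem 4

In case (b), (5) shows that each $h$ is a finite sum of bounded eigenfunctions and that the span of these functions is invariant. By (6) this span is an algebra. It contains a nonconstant function by injectivity, so Proposition 2 applies.

For (a), injectivity and the identity $1\cdot1=1$ give $d(\mathbf 0,\mathbf 0)=\mathbf 0$. For $t>0$, put
$$\Lambda_{t,\theta}=\log P_th(\cdot,\mathbf 0,\theta)=\log h(\cdot,\mathbf 0,\Theta_t(\theta)).$$
Let $\mathcal C$ be the span of $1$ and all the functions $\partial_t\Lambda_{t,\theta}$.

Suppose that $n$ of these derivatives are independent modulo constants. Then $(t_1,\dots,t_n)\mapsto\sum\Lambda_{t_i,\theta_i}$ is injective modulo constants on an open set. By (6), this map factors through a continuous map into $\mathbb R^l$. Invariance of domain gives $n\le l$, so $\mathcal C$ has finite dimension.

By ergodicity $\Lambda_{t,\theta}\to0$ pointwise as $t\to\infty$. Hence the $\Lambda_{t,\theta}$ belong to $\mathcal C$, and together with $1$ they span it. They are nonconstant for $\theta\ne\theta_0$.

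If $\Lambda$ is a finite sum of these functions, then $\log P_te^\Lambda\in\mathcal C$ by (6). Differentiating at $t=0$ gives $L\Lambda+\Lambda'^2\in\mathcal C$. By polarisation, $\mathcal C$ is stable under $L$ and under $g\mapsto g'^2$.

Stability under $L$ implies that nonzero elements of $\mathcal C$ have finite order at each point. If $g$ has the largest order $j$ at a given point, then $g'^2$ has order $2j-2$, so $j\le2$. Hence $\dim\mathcal C\le3$.

If $\dim\mathcal C=2$, a nonconstant element satisfies $g'^2=C_1g+C_2$. If $\dim\mathcal C=3$, the element of order $2$ at any given point satisfies $g'^2=C_1g$. In either case $g''$ is constant. So $\mathcal C$ is spanned by $\{1,x\}$, by $\{1,x,x^2\}$, or by $\{1,(x-x_1)^2\}$.

Stability under $L$ makes $b$ affine in the first two cases. In the third it gives $b=C_1/(x-x_1)+C_2(x-x_1)$. At a finite endpoint where $b$ is bounded, reflection forces all elements of $\mathcal C$ to have zero derivative. So only $x_1$ can be a finite endpoint.

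Either $I=\mathbb R$ and $X$ is an OU process, or $I$ is a half-line ending at $x_1$ and $(X-x_1)^2$ is a CIR process. ∎

### Proof of Theorem 5

The process $s(X)$ has generator $\frac{d}{dm}\frac{d}{ds}$, where the speed measure $m$ is its stationary law. We first show that the speed measures of exceptional WF diffusions, run at constant speeds, are weakly dense among probability measures on $\mathbb R$. Two published results are needed.

García-Ferrero et al. (2021, Theorems 1.5–1.6) start from any finitely supported sequence $(t_j)_{j\ge0}$ with $t_j>-j-\frac12$. They construct a rational Darboux transform of the Legendre operator, with weight $\tau^{-2}$ for a polynomial $\tau$ positive on $[-1,1]$. It has a complete system of eigenpolynomials $Q_j$, with
$$\text{eigenvalue }-j(j+1),\qquad Q_j(-1)^2=1,\qquad\int_{-1}^1Q_j^2\,\tau^{-2}=\frac2{1+2j+2t_j}.$$
The ground state $Q_0$ has no zero in $[-1,1]$. After an affine change of variable, $\rho=Q_0/\tau$ and $\alpha=\beta=1$ give a generator (4) with eigenfunctions $Q_j/Q_0$. It satisfies (M). Indeed, for all but finitely many $\lambda$, its solutions are images of Legendre functions under a differential operator with rational coefficients, and the obstruction to (M) is polynomial in $\lambda$.

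Run this diffusion at speed $2c$. Its spectral measure, for eigenfunctions normalised to $1$ at the left endpoint, is
$$\sum_{j\ge0}\frac{1+2j+2t_j}{1+2t_0}\,\delta_{cj(j+1)}. \tag{16}$$

Kotani (2013, Theorems 1 and 3 of the arXiv version) considers speed measures with $\int_{-\infty}^0|x|\,dm<\infty$. He shows that they are determined by their spectral measures up to translation. Moreover, if the spectral measures $\sigma_k$ converge vaguely to $\sigma\ne0$ and $\sup_k\int(1+\lambda)^{-2}d\sigma_k<\infty$, then suitable translates of the distribution functions of the speed measures converge to that of a measure with spectral measure $\sigma$.

A finitely supported probability measure has spectral measure $\sigma=\delta_0+\sum_{i\le N}w_i\delta_{\lambda_i}$. Approximate $\sigma$ by (16) in three steps.

1. Take $c$ so small that each $\lambda_i$ is within $1/k$ of a distinct number $cj_i(j_i+1)$ with $j_i\ge1$.
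2. Take $t_0$ so large that $\sum_j(1+2j)(1+2t_0)^{-1}(1+cj(j+1))^{-2}<1/k$.
3. Choose $t_{j_i}$ so that the corresponding weight in (16) is $w_i$, and set the remaining $t_j$ to $0$.

Kotani's theorem applies as $k\to\infty$. Finitely supported measures are weakly dense, so the density claim follows.

Now choose such diffusions $Z^k$, with scale functions $s_k$, whose speed measures converge weakly to $m$. Each $s_k(Z^k)$ is a Brownian motion, time changed by the integral of its local time against the speed measure. These time changes converge, and hence so do the finite-dimensional laws (Stone, 1963).

By Theorem 3(a), each algebra $\mathcal R$ contains the constants and a strictly monotone polynomial. It is therefore dense in $C[0,1]$. So we can choose strictly positive emission probabilities in $\mathcal R$ that sum to one and, as functions of $s_k$, converge locally uniformly on $s(I)$ to the given ones. Since $m(s(I))=1$, the joint laws converge. ∎

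## References

Barbour, A. D., Ethier, S. N. and Griffiths, R. C. (2000). A transition function expansion for a diffusion model with selection. *Ann. Appl. Probab.* 10, 123–162.

Bochner, S. (1929). Über Sturm-Liouvillesche Polynomsysteme. *Math. Z.* 29, 730–736.

Boetti, C. and Ruggiero, M. (2024). Filtering coupled Wright–Fisher diffusions. arXiv:2410.11429.

Chaleyat-Maurel, M. and Genon-Catalot, V. (2006). Computable infinite-dimensional filters with applications to discretized diffusion processes. *Stochastic Process. Appl.* 116, 1447–1467.

Chou, C.-I. and Ho, C.-L. (2012). Generalized Rayleigh and Jacobi processes and exceptional orthogonal polynomials. arXiv:1207.6001.

Duistermaat, J. J. and Grünbaum, F. A. (1986). Differential equations in the spectral parameter. *Comm. Math. Phys.* 103, 177–240.

García-Ferrero, M. Á., Gómez-Ullate, D. and Milson, R. (2019). A Bochner type characterization theorem for exceptional orthogonal polynomials. *J. Math. Anal. Appl.* 472, 584–626.

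García-Ferrero, M. Á., Gómez-Ullate, D. and Milson, R. (2021). Exceptional Legendre polynomials and confluent Darboux transformations. *SIGMA* 17, 016.

García-Ferrero, M. Á., Gómez-Ullate, D. and Milson, R. (2024). Classification of exceptional Jacobi polynomials. arXiv:2409.02656.

Gómez-Ullate, D., Kamran, N. and Milson, R. (2009). An extended class of orthogonal polynomials defined by a Sturm–Liouville problem. *J. Math. Anal. Appl.* 359, 352–367.

Grünbaum, F. A. and Yakimov, M. (2002). Discrete bispectral Darboux transformations from Jacobi operators. *Pacific J. Math.* 204, 395–431.

Ingham, A. E. (1936). Some trigonometrical inequalities with applications to the theory of series. *Math. Z.* 41, 367–379.

Itô, K. and McKean, H. P. (1965). *Diffusion Processes and Their Sample Paths*. Springer.

Kon Kam King, G., Papaspiliopoulos, O. and Ruggiero, M. (2020). Exact inference for a class of non-linear hidden Markov models on general state spaces. arXiv:2006.03452.

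Kotani, S. (2013). Krein's strings whose spectral functions are of polynomial growth. *Kyoto J. Math.* 53, 787–814. arXiv:1304.6786.

Kuznetsov, A. and Yuan, M. (2024). Darboux transformation of diffusion processes. arXiv:2405.11051.

Malgrange, B. (1989). Sur le théorème de Maillet. *Asymptotic Anal.* 2, 1–4.

Mazet, O. (1997). Classification des semi-groupes de diffusion sur ℝ associés à une famille de polynômes orthogonaux. *Séminaire de Probabilités* XXXI, 40–53.

Olver, F. W. J. (1974). *Asymptotics and Special Functions*. Academic Press.

Papaspiliopoulos, O. and Ruggiero, M. (2014). Optimal filtering and the dual process. *Bernoulli* 20, 1999–2019.

Sant, J., Jenkins, P. A. and Ruggiero, M. (2026). A tractable transition function for the Wright–Fisher diffusion with selection via gamma duality. arXiv:2611.08623.

Sasaki, R., Tsujimoto, S. and Zhedanov, A. (2010). Exceptional Laguerre and Jacobi polynomials and the corresponding potentials through Darboux–Crum transformations. arXiv:1004.4711.

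Stone, C. (1963). Limit theorems for random walks, birth and death processes, and diffusion processes. *Illinois J. Math.* 7, 638–660.

van der Put, M. and Singer, M. F. (2003). *Galois Theory of Linear Differential Equations*. Springer.
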